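# THE MODIFIED INERTIAL PROJECTION AND CONTRACTION ALGORITHM CAN FAIL TO CONVERGE IN NORM ON LINEAR PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the algorithm of Zhang, Zhao and Lv for a monotone mapping $F$ and a nonexpansive mapping $S$ need not converge in norm when all data are linear. In every infinite dimensional Hilbert space, for every constant step size and all admissible values of the other parameters, we construct a skew-adjoint $F$ and an orthogonal $S$ whose only common solution is $0$, and an orbit which keeps almost all of its initial norm. Freezing the adaptive contraction factor restores norm convergence on this problem. For consistent affine problems and step sizes bounded away from $0$ and $\infty$, we prove norm convergence whenever the linear part of $F$ or of $I-S$ is angle-bounded. This hypothesis is sharp among the numerical range conditions $|\mathrm{Im}\,z|^p\le c\,\mathrm{Re}\,z$.

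**Keywords.** Projection and contraction algorithm; Inertial algorithm; Strong convergence; Angle-bounded operator; Counterexample.

**2020 Mathematics Subject Classification.** 47H05, 47J25, 47A12, 90C33.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space and let $C\subseteq H$ be nonempty, closed and convex. Let $F:H\to H$ be monotone and let $S:H\to H$ be nonexpansive, that is,
$$\langle F(x)-F(y),x-y\rangle\ge0,\qquad \|Sx-Sy\|\le\|x-y\|,\qquad\forall x,y\in H.$$
We are concerned with finding $x^*\in C\cap Fix(S)$ such that
$$\langle F(x^*),x-x^*\rangle\ge 0,\quad\forall x\in C. \tag{1.1}$$
The set of these points is written $\Omega$.

The projection and contraction method [11, 17] treats the case $S=I$. From a point $w$, with step size $b$, it computes
$$y=P_C(w-bF(w)),\qquad d=(w-y)-b(F(w)-F(y)),\qquad \beta=\langle w-y,d\rangle/\|d\|^2,$$
and moves to $w-\gamma\beta d$, where $\gamma\in(0,2)$. An inertial version appears in [8]. Zhang, Zhao and Lv [18] followed this step by $S$ and an averaging, and obtained weak convergence for (1.1), which they call a quasi-variational inequality.

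For nonlinear problems one cannot expect more than weak convergence. Counterexamples are known for the Mann iteration [9], the proximal point algorithm [10], alternating projections [12] and, recently, the Douglas–Rachford algorithm for normal cones [7]. Linear problems normally behave better. The powers of a linear averaged mapping converge strongly [3], and this covers the usual splitting and extragradient schemes with constant parameters. Products of three orthogonal projections may diverge in norm, by work of Paszkiewicz, Kopecká and Müller (see [13]), but the order of the factors is then specially prescribed. If the iterate itself selects the remotest subspace, norm convergence holds by a theorem of Jones; see [6, Remark 1].

The algorithm of [18] is covered by none of these results. On a linear problem its only nonlinearity is the scalar $\beta$, which multiplies the contribution of $F$ but not that of $I-S$. It is therefore natural to ask whether it converges in norm on linear problems.

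In this paper, we answer this question. For consistent affine problems and step sizes bounded away from $0$ and $\infty$, convergence is strong if the linear part of $F$ or of $I-S$ is angle-bounded (Theorem 3.1). Without this hypothesis, it can fail for the linear system $Fx=0$, $Sx=x$, for any constant step size and any admissible inertial and relaxation parameters (Theorem 3.2). It can fail even if both $F$ and $I-S$ have numerical range in a region $|\mathrm{Im}\,z|^p\le c\,\mathrm{Re}\,z$ with $p>1$ arbitrarily close to $1$. We know of no earlier example in which a method of this type, run with constant parameters, converges only weakly on a linear problem.

## 2. PRELIMINARIES

We write $X\lesssim Y$ or $X=O(Y)$ for an estimate up to a constant factor. For vectors, $O(\cdot)$ refers to the norm. Throughout the paper,
$$\gamma\in(0,2),\quad \mu\in(0,1),\quad \alpha_1=0,\quad 0\le\alpha_k\le\alpha<\tfrac13,\quad 0<\theta\le\theta_k\le\tfrac12 . \tag{2.1}$$
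These are the conditions of [18], except that $\{\alpha_k\}$ need not be monotone. Following Attouch and Cabot [2], we use the weights $\tau_k=1+\alpha_k+\alpha_k\alpha_{k+1}+\cdots$. They satisfy
$$\tau_k=1+\alpha_k\tau_{k+1},\qquad \tau_1=1,\qquad 1\le\tau_k\le\frac1{1-\alpha}<\frac32 .$$
We put $c_k=\theta_k\tau_{k+1}\in[\theta,1]$. Given a sequence $\{x_k\}$, we always write $w_k=x_k+\alpha_k(x_k-x_{k-1})$.

**Definition 2.1.** Let $p\ge1$. A bounded linear operator $A$ belongs to $\mathcal A_p$ if, for some $c>0$, the numerical range of its complexification lies in the convex set $\{z:|\mathrm{Im}\,z|^p\le c\,\mathrm{Re}\,z\}$. The members of $\mathcal A_1$ are called *angle-bounded* (see [4]).

The classes $\mathcal A_p$ increase with $p$. They are stable under finite direct sums and under restriction to invariant subspaces. If $A\in\mathcal A_1$, then testing with $tx+iy/t$ and optimizing in $t>0$ bounds the skew part of $A$. Together with the Cauchy–Schwarz inequality for the symmetric part, this gives
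$$|\langle Ax,y\rangle|\le(1+c)\langle Ax,x\rangle^{1/2}\langle Ay,y\rangle^{1/2}. \tag{2.2}$$

The first lemma is a weighted form of the estimate used in [1, 18].

**Lemma 2.1.** *Let $x_{k+1}=(1-\theta_k)w_k+\theta_k\hat w_k$, where $\|\hat w_k\|\le\|w_k\|$, and set*
$$E_k=(2-\tau_k)\|x_k\|^2+(\tau_k-1)\|2x_k-x_{k-1}\|^2 .$$
*Then $\|x_k\|^2\le2E_k$ and*
$$E_{k+1}+(1-3\alpha)\|x_{k+1}-x_k\|^2+\theta(\|w_k\|^2-\|\hat w_k\|^2)\le E_k .$$

*Proof.* The first claim holds because $\tau_k<3/2$. Put $h_k=\|x_k\|^2$, $g_k=\|x_k-x_{k-1}\|^2$ and $e_k=\theta(\|w_k\|^2-\|\hat w_k\|^2)$. Since $\theta\le\theta_k\le1/2$, we have $h_{k+1}\le\|w_k\|^2-e_k-\|x_{k+1}-w_k\|^2$. Moreover,
$$\|w_k\|^2=h_k+\alpha_k(h_k-h_{k-1})+\alpha_k(1+\alpha_k)g_k,\qquad \|x_{k+1}-w_k\|^2\ge(1-\alpha_k)(g_{k+1}-\alpha_kg_k).$$
Hence
$$h_{k+1}-h_k\le\alpha_k(h_k-h_{k-1}+2g_k)-(1-\alpha_k)g_{k+1}-e_k .$$
Multiply by $\tau_{k+1}$ and use $E_k=h_k+(\tau_k-1)(h_k-h_{k-1}+2g_k)$ to obtain
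$$E_{k+1}\le E_k-(2-\tau_{k+1}(1+\alpha_k))g_{k+1}-e_k.$$
Finally, $2-\tau_{k+1}(1+\alpha_k)\ge(1-3\alpha)/(1-\alpha)$. □

**Lemma 2.2.** *Let $I-L_k$ be linear and nonexpansive, and let $x_{k+1}=w_k-\theta_kL_kw_k$. Let $\{\psi_k\}$ be any sequence with $\psi_1=x_0=x_1$, and put*
$$\varepsilon_j=\|\psi_{j+1}-\psi_j+c_jL_j\psi_j\|+\sup_k\|L_k(\psi_{j+1}-\psi_j)\| .$$
*Then, with an absolute constant,*
$$\|x_n-\psi_n\|+\|x_n-x_{n-1}\|\lesssim\sum_{j<n}\varepsilon_j+\max_{j<n}\|\psi_{j+1}-\psi_j\| .$$

*Proof.* Define
$$\eta_1=0,\qquad \eta_{k+1}=\alpha_k\eta_k+\frac{\psi_{k+1}-\psi_k}{\tau_{k+1}},\qquad \tilde x_0=\psi_1,\qquad \tilde x_k=\psi_k-(\tau_k-1)\eta_k.$$
Then $\tilde x_k-\tilde x_{k-1}=\eta_k$, and
$$f_k:=\tilde x_{k+1}-\tilde w_k+\theta_kL_k\tilde w_k=\frac{\psi_{k+1}-\psi_k+c_kL_k\psi_k}{\tau_{k+1}}+\theta_k(1+\alpha_k-\tau_k)L_k\eta_k .$$
Thus $\|f_k\|\le\varepsilon_k+\sum_{j<k}3^{j+1-k}\varepsilon_j$. By linearity, $\tilde x_n-x_n$ is the sum over $j<n$ of the solutions of the homogeneous recursion which take the values $0,f_j$ at the indices $j,j+1$. By Lemma 2.1, such a solution is bounded by $3\|f_j\|$. Since $\|\eta_n\|\le\frac32\max_{j<n}\|\psi_{j+1}-\psi_j\|$, the claim follows. □

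## 3. THE ALGORITHM ON LINEAR PROBLEMS

**Algorithm 3.1** ([18]). Given $x_0=x_1\in H$ and parameters satisfying (2.1), compute
$$\begin{cases} w_k=x_k+\alpha_k(x_k-x_{k-1}),\\ y_k=P_C(w_k-b_kF(w_k)),\\ d_k=(w_k-y_k)-b_k(F(w_k)-F(y_k)),\\ v_k=w_k-\gamma\beta_kd_k,\qquad \beta_k=\langle w_k-y_k,d_k\rangle/\|d_k\|^2,\\ x_{k+1}=(1-\theta_k)w_k+\theta_kSv_k,\end{cases}$$
where $b_k>0$ satisfies $b_k\|F(w_k)-F(y_k)\|\le\mu\|w_k-y_k\|$.

If $d_k=0$, the algorithm is stopped in [18]. We set $\beta_k=1$ and continue, since $w_k$ need not yet be fixed by $S$. This case never occurs in our counterexample.

We first work under the following assumption.

**(A)** $C$ is a closed affine subspace, $F$ and $S$ are continuous and affine, $\Omega\ne\emptyset$, and $0<\inf b_k\le\sup b_k<\infty$.

After a translation, $0\in\Omega$. Then $C$ and $S$ are linear, and $F(x)=Ax+F(0)$ with $F(0)\perp C$. The vector $F(0)$ does not affect the iterates. For a constant $\kappa>0$, put
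$$P=P_C,\quad Q=I-P,\quad G=PAP,\quad K=I-S,\quad L=K+\gamma\kappa G+G^*G+Q,$$
and define the continuous seminorm $|x|=\langle Lx,x\rangle^{1/2}$. Since $\|S\|\le1$, both $\|Kx\|^2$ and $\|K^*x\|^2$ are at most $2\langle Kx,x\rangle$. Since $G+G^*\ge0$, we have $\|(G+G^*)x\|^2\lesssim\langle Gx,x\rangle$. Consequently
$$\|Tx\|+\|T^*x\|\lesssim|x|\quad\text{for }T\in\{K,G,Q,L\}, \tag{3.1}$$
and $\Omega=\{x:|x|=0\}=\ker L=\ker L^*$.

**Lemma 3.1.** *Under (A), the sequence $\{x_k\}$ is bounded, $\{\beta_k\}$ is bounded away from $0$ and $\infty$, and*
$$\sum_k\big(\|d_k\|^2+\|w_k-y_k\|^2+\|x_{k+1}-x_k\|^2+|w_k|^2\big)<\infty .$$
*In particular, every weak cluster point of $\{x_k\}$ lies in $\Omega$.*

*Proof.* The step size condition gives
$$(1-\mu)\|w_k-y_k\|\le\|d_k\|\le(1+\mu)\|w_k-y_k\|,\qquad \langle w_k-y_k,d_k\rangle\ge(1-\mu)\|w_k-y_k\|^2,$$
and hence the bounds on $\beta_k$. From $Pd_k=b_kGy_k$ and $y_k\in C$ we get
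$$\|w_k\|^2-\|v_k\|^2=\gamma(2-\gamma)\beta_k^2\|d_k\|^2+2\gamma\beta_kb_k\langle Gy_k,y_k\rangle .$$
Apply Lemma 2.1 with $\hat w_k=Sv_k$. It shows that $\{x_k\}$ is bounded and that
$$\|x_{k+1}-x_k\|^2,\qquad\|d_k\|^2,\qquad\langle Gy_k,y_k\rangle,\qquad\|v_k\|^2-\|Sv_k\|^2$$
are summable. Therefore $w_k-y_k$, $w_k-v_k$, $Gy_k$ and $Kv_k=(v_k-w_k)-(x_{k+1}-w_k)/\theta_k$ are square summable. It follows that $2\langle Kv_k,v_k\rangle=\|v_k\|^2-\|Sv_k\|^2+\|Kv_k\|^2$ is summable.

Each of the four terms of
$$|x|^2=\langle Kx,x\rangle+\gamma\kappa\langle Gx,x\rangle+\|Gx\|^2+\|Qx\|^2$$
is the square of a continuous seminorm. The first is summable along $\{v_k\}$ and the others along $\{y_k\}$, so all are summable along $\{w_k\}$. The last assertion follows from the weak lower semicontinuity of $|\cdot|$. □

**Theorem 3.1.** *Assume (A) and one of the following conditions:*

(i) *$G$ is angle-bounded (this holds if $A$ is);*

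(ii) *$K$ is angle-bounded;*

(iii) *$\sum_k(b_k\beta_k-\kappa)^2<\infty$ for some $\kappa>0$.*

*Then the sequence generated by Algorithm 3.1 converges in norm to $P_\Omega x_1$.*

*Proof.* We compare the iterates with the semigroup $e^{-tL}$, in the spirit of the almost-orbits of [14]. In cases (i) and (ii) take $\kappa=1$.

Call a sequence $\{e_k\}$ *negligible* if $|\langle e_k,x\rangle|\le\epsilon_k|x|$ for all $x$, where $\sum\epsilon_k^2<\infty$. Write $\equiv$ for equality up to a negligible sequence. The operators in (3.1) and their adjoints map square summable sequences to negligible ones. Now
$$x_{k+1}-w_k=-\theta_k\big(Kw_k+\gamma\beta_k(d_k-Kd_k)\big),\qquad d_k=b_kGw_k+b_kG(y_k-w_k)+Qd_k .$$
So Lemma 3.1 yields
$$x_{k+1}-w_k\equiv-\theta_k(Kw_k+\gamma b_k\beta_kGw_k),\qquad Lw_k\equiv Kw_k+\gamma\kappa Gw_k .$$
By (2.2) and Lemma 3.1, $Gw_k\equiv0$ in case (i), and $Kw_k\equiv0$ in case (ii). In case (iii), $(b_k\beta_k-\kappa)Gw_k\equiv0$ because $\{w_k\}$ is bounded.

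Put $z_k=x_k+(\tau_k-1)(x_k-x_{k-1})$. Then $z_{k+1}-z_k=\tau_{k+1}(x_{k+1}-w_k)$, and $z_k-w_k$ is square summable. Hence
$$z_{k+1}\equiv z_k-\lambda_kLz_k,$$
where $\lambda_k=c_k$ in cases (i) and (iii), and $\lambda_k=c_kb_k\beta_k$ in case (ii). The $\lambda_k$ are bounded, and $\lambda:=\inf\lambda_k>0$. Negligible sequences and the range of $L$ are orthogonal to $\Omega$, so $P_\Omega z_k=P_\Omega x_1$ for all $k$.

We can write $e^{-\lambda_kL}-I+\lambda_kL=LT_kL$ with uniformly bounded $T_k$, and $Lz_k$ is square summable. Thus $e_k:=z_{k+1}-e^{-\lambda_kL}z_k$ is negligible, say with constants $\epsilon_k$.

For a unit vector $f$ let $f(t)=e^{-tL^*}f$. Since $\frac{d}{dt}\|f(t)\|^2=-2|f(t)|^2$, we have $\int_0^\infty|f(t)|^2dt\le\frac12$. Also $|f'(t)|\lesssim\|L^*f(t)\|\lesssim|f(t)|$, so Gronwall's inequality gives $|f(t)|^2\lesssim\int_t^{t+\lambda}|f(s)|^2ds$. With $s_k=\sum_{j<k}\lambda_j$ and $n>m$, we obtain
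$$\big|\langle z_n-e^{-(s_n-s_m)L}z_m,f\rangle\big|\le\sum_{k=m}^{n-1}\epsilon_k\,|f(s_n-s_{k+1})|\lesssim\Big(\sum_{k\ge m}\epsilon_k^2\Big)^{1/2},$$
uniformly in $f$ and $n$.

For each $x$, the function $\|e^{-tL}Lx\|$ is nonincreasing, and it is square integrable by (3.1). So it tends to $0$. As the range of $L$ is dense in $\Omega^\perp$, we have $e^{-tL}\to P_\Omega$ strongly. Letting first $n\to\infty$ and then $m\to\infty$, we get $z_n\to P_\Omega x_1$. Since $z_n-x_n\to0$, the theorem follows. □

We turn to the counterexample, which lives on a direct sum $H_0\oplus H_+\oplus H_-$. In $H_0=L^2(\mathbb R)$, a bump travels to infinity. If $\beta_k$ oscillates suitably, the bump widens so quickly that it loses almost no norm. Two components of small norm in $H_\pm$ force $\beta_k$ to oscillate in this way. A fixed point argument accounts for the influence of the bump itself on $\beta_k$.

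Let $C$ be the whole space and let $b_k=1$. Fix $p\in(1,2]$, exponents $1/p<q_1<q<q_2<1$, and a switch $\iota\in\{0,1\}$, whose two values will give the two parts of Theorem 3.2. Fix $0<\omega<\min\{\mu,\frac14\}$ with $\gamma(1+2\omega)<2-4\omega$, and put $J=[1-2\omega,1+2\omega]$.

If $F$ is linear and monotone with $\|F\|\le\omega$, then $w_k-y_k=Fw_k$ and $d_k=Mw_k$, where $M=F-F^2$. Since $Fw=(I-F)^{-1}Mw$,
$$\big|\langle Fw,Mw\rangle-\|Mw\|^2\big|\le2\omega\|Mw\|^2 . \tag{3.2}$$
So $\beta_k\in J$. Monotonicity gives $\langle w-Fw,Mw\rangle\ge0$, and therefore
$$\|w\|^2-\|w-tMw\|^2\ge t(2-4\omega-t)\|Mw\|^2,\qquad t\ge0. \tag{3.3}$$
For $t\in\gamma J$ the coefficient on the right is bounded below by a positive constant.

*The operators on $H_\pm$.* Let $H_\pm=L^2((0,1);\mathbb C^2)$, regarded as real spaces, with variable $s$. Let $(\zeta_+,\zeta_-)=(\omega/2,\omega)$ if $\iota=1$, and $(\zeta_+,\zeta_-)=(i\omega/2,i\omega)$ if $\iota=0$. Define
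$$F_\pm(f_1,f_2)=(0,\zeta_\pm f_2),\qquad S_\pm(f_1,f_2)=(1-s)(f_1,\sqrt s\,f_1).$$
The operators $S_\pm$ are nonexpansive because $(1-s)^2(1+s)\le1$. The quadratic form of $I-S_\pm$ has the density
$$s|f_1|^2+|f_2|^2-(1-s)\sqrt s\,f_1\bar f_2.$$
The modulus of its last term is at most half the sum of the first two, so $I-S_\pm\in\mathcal A_1$. With $M_\pm=F_\pm-F_\pm^2$,
$$\langle F_\pm w,M_\pm w\rangle=\lambda_\pm\|M_\pm w\|^2,\qquad\lambda_\pm=\mathrm{Re}\,(1-\zeta_\pm)^{-1}\in J,\qquad\lambda_+\ne\lambda_- .$$
Define $\varrho\in(0,1]$ and $\varphi\in\mathbb R$ by
$$\varrho e^{-i\varphi}=2\int_0^\infty r^{i}e^{-2r}dr=2^{-i}\Gamma(1+i)\neq0 .$$

*The operators on $H_0$.* Let $\ell$ be smooth on $\mathbb R$, with $\ell(\xi)=0$ for $\xi\le1$ and $\ell(\xi)=\log\xi$ for $\xi\ge2$. Put
$$\delta=\frac{\varrho(\lambda_+-\lambda_-)}2,\qquad B=\frac{\lambda_++\lambda_-}2+\delta\cos\ell,\qquad g=\frac{2q}{\delta}\sin\ell,\qquad a=1-Bg .$$
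The function $B$ takes its values in $J$. For $h>0$ and a bounded real function $u$, let
$$\Delta f(\xi)=\frac{f(\xi+h)-f(\xi-h)}{2h},\qquad D_uf=\tfrac12\big(u\,\Delta f+\Delta(uf)\big).$$
Then $D_u$ is skew-adjoint and $\|D_u\|\le\|u\|_\infty/h$. With $|D|=(D^*D)^{1/2}$, define
$$F_0=\gamma^{-1}(D_g+\iota|D_g|^p),\qquad S_0=\exp(-D_a-\iota|D_a|^p),\qquad M_0=F_0-F_0^2 .$$
Fix $h$ so large that $\|D_a\|,\|D_g\|\le1$ and $\|F_0\|\le\omega$. Then $F_0$ is monotone and $S_0$ is nonexpansive.

If $\iota=1$, then $F_0$ and $I-S_0$ belong to $\mathcal A_p$. Indeed, they are normal, and their spectra consist of points $\gamma^{-1}(iy+|y|^p)$ and $1-e^{-iy-|y|^p}$ with $y\in[-1,1]$. The latter points satisfy $\mathrm{Re}\,z\ge|y|^p/2$ and $|\mathrm{Im}\,z|\le|y|$.

Finally, let $t_1$ be a large number and put $t_{k+1}=t_k+c_k$, so that $t_k-t_1\le k\lesssim t_k$. Fix a real $\Phi\in C_c^\infty(-1,1)$ with $\|\Phi\|=1$, and set
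$$\Psi_{X,\sigma}(\xi)=\sigma^{-1/2}\Phi((\xi-X)/\sigma).$$
From now on, implied constants depend only on the objects fixed above, and not on $t_1$. The proof of the next lemma uses the classical wave packet ansatz; see, e.g., [15].

**Lemma 3.2.** *There is $\rho>0$ with the following property. For every $\epsilon>0$ and all sufficiently large $t_1$, if $\{\beta_k\}\subset J$ is any sequence satisfying*
$$\sum_{j\le k}|\beta_j-B(t_j)|\le\rho^2t_k,\quad\forall k\ge1, \tag{3.4}$$
*then the sequence in $H_0$ given by*
$$x_0=x_1=\Psi_{t_1,t_1^q},\qquad x_{k+1}=(1-\theta_k)w_k+\theta_kS_0(I-\gamma\beta_kM_0)w_k$$
*satisfies $\sum_k\|M_0w_k\|^2\le\epsilon$ and $\sup_k\|x_k-\psi_k\|\le\epsilon$ for some unit vectors $\psi_k\rightharpoonup0$.*

*Proof.* Put $e_k=\beta_k-B(t_k)$ and $u_k=a+\beta_kg=1+(\beta_k-B)g$. Let $\psi_k=\Psi_{X_k,\sigma_k}$, where
$$X_1=t_1,\quad X_{k+1}=X_k+c_ku_k(X_k),\qquad\sigma_1=t_1^q,\quad\log\sigma_{k+1}=\log\sigma_k+c_ku_k'(X_k).$$

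*Step 1: the center and the width.* For $t\ge2$ let $V(t)=-B'(t)g(t)=2q\sin^2(\log t)/t$. Since $V'(t)=O(t^{-2})$, comparison with an integral gives
$$\sum_{i=j}^kc_iV(t_i)=q\log(t_k/t_j)+O(1). \tag{3.5}$$
Splitting the values $t_j$ into dyadic ranges, we deduce from (3.4) that
$$\sum_{j\le k}t_j^{-q}(|e_j|+\rho^2)\lesssim\rho^2t_k^{1-q},\qquad\sum_{j\le k}\frac{|e_j|}{t_j}\lesssim\rho^2\log t_k . \tag{3.6}$$
Let $Y_k=X_k-t_k$ and $\rho\le\frac12$, and suppose that $|Y_j|\le\rho t_j$ for $j\le k$. For these $j$, Taylor's formula gives
$$Y_{j+1}=Y_j+c_j\big(e_j+B(t_j)-B(X_j)\big)g(X_j)=(1+c_jV(t_j))Y_j+O(|e_j|+\rho^2).$$
Since $Y_1=0$ and $V\ge0$, (3.5) and (3.6) imply
$$|Y_{k+1}|\lesssim\sum_{j\le k}(t_k/t_j)^q(|e_j|+\rho^2)\lesssim\rho^2t_k .$$
The constants do not depend on $\rho$. So, if $\rho$ is small, $|Y_k|\le\rho t_k$ for all $k$ by induction. It follows that
$$u_k'(X_k)=V(X_k)+(\beta_k-B(X_k))g'(X_k)=V(t_k)+O\big((\rho+|e_k|)/t_k\big).$$
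By (3.5) and (3.6), $\log\sigma_k=q\log t_k+O(1+\rho\log t_k)$. We can therefore fix $\rho$ so small that, for all large $t_1$,
$$t_k^{q_1}\le\sigma_k\le t_k^{q_2},\quad\forall k\ge1. \tag{3.7}$$
For large $t_1$, both $\psi_k$ and $\psi_{k+1}$ are then supported in $[t_k/4+2h,\infty)$. In particular $\psi_k\rightharpoonup0$.

*Step 2: the error of one iteration.* Each differentiation of $\Psi_{X,\sigma}$ with respect to $\xi$ or $X$ contributes a factor $O(\sigma^{-1})$ to its norm, and each differentiation with respect to $\log\sigma$ contributes $O(1)$. The increments of $X_k$ and $\log\sigma_k$ are $O(1)$ and $O(1/t_k)$, respectively. Hence
$$\|\psi_{k+1}-\psi_k\|\lesssim\sigma_k^{-1},\qquad\|(\psi_{k+1}-\psi_k)'\|\lesssim\sigma_k^{-2},\qquad\psi_{k+1}-\psi_k=-c_kZ_k+O(\sigma_k^{-2}), \tag{3.8}$$
where
$$Z_k=u_k(X_k)\psi_k'+u_k'(X_k)\big((\xi-X_k)\psi_k'+\tfrac12\psi_k\big).$$
On $[t_k/4,\infty)$ the $i$th derivatives of $a$ and $g$ are $O(t_k^{-i})$. Also $\Delta$ commutes with differentiation, $\|\Delta f\|\le\|f'\|$, and $\|\Delta f-f'\|\le h\|f''\|$. By the product rule, for $u,\tilde u\in\{a,g\}$,
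$$\|D_u\psi_k-u\psi_k'-\tfrac12u'\psi_k\|+\|D_uD_{\tilde u}\psi_k\|+\|D_u(\psi_{k+1}-\psi_k)\|\lesssim\sigma_k^{-2}. \tag{3.9}$$
The spectral theorem gives, for all $f\in H_0$,
$$\|(I-S_0)f\|\lesssim\|D_af\|,\qquad\|(I-S_0-D_a)f\|\lesssim\big\||D_a|^pf\big\|,$$
$$\|M_0f\|\lesssim\|D_gf\|,\qquad\|(\gamma M_0-D_g)f\|\lesssim\big\||D_g|^pf\big\| .$$
With Jensen's inequality it also gives $\||D_u|^p\psi_k\|\le\|D_u^2\psi_k\|^{p/2}\lesssim\sigma_k^{-p}$.

Let $L_k=(I-S_0)+\gamma\beta_kS_0M_0$. These estimates and (3.9) show that
$$\begin{aligned}L_k\psi_k&=(D_a+\beta_kD_g)\psi_k+O(\sigma_k^{-p})\\&=u_k\psi_k'+\tfrac12u_k'\psi_k+O(\sigma_k^{-p})=Z_k+O(\sigma_k^{-p}+\sigma_kt_k^{-2}).\end{aligned}$$
In the last step we expanded $u_k$ and $u_k'$ at $X_k$ on the support of $\psi_k$. The same estimates give $\sup_n\|L_n(\psi_{k+1}-\psi_k)\|\lesssim\sigma_k^{-2}$.

*Step 3: summation.* By (3.3), $I-L_k$ is nonexpansive. By (3.7), (3.8) and Step 2, Lemma 2.2 applies with
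$$\varepsilon_k\lesssim t_k^{-pq_1}+t_k^{q_2-2}.$$
Both exponents are less than $-1$. Therefore $\sup_k(\|x_k-\psi_k\|+\|x_k-x_{k-1}\|)\to0$ as $t_1\to\infty$, uniformly in $\{\beta_k\}$. In Lemma 2.1 we thus have $E_1=1$ and $\inf_kE_k\to1$. That lemma and (3.3) give $\sum_k\|M_0w_k\|^2\lesssim1-\inf_kE_k$, which finishes the proof. □

Next we choose the starting points in $H_\pm$. Let $0<\nu\le\frac12$, $\epsilon_0>0$ and $t_1\ge1/\nu$. The set
$$\mathcal M=\Big\{m=(m_j)_{j\ge1}:m_j\ge0,\ \sum_jm_j\le\epsilon_0\Big\}$$
is convex, and it is compact and metrizable in the product topology. For $m\in\mathcal M$ and $s>0$ put
$$W(s)=\frac1\nu\sum_j(m_j+2^{-j}\epsilon_0)\,e^{-\nu|\log(st_j)|}.$$
Define $f_\pm\ge0$ on $(0,1)$ by
$$|\zeta_\pm(1-\zeta_\pm)|^2f_\pm(s)^2=s^{-1}W(s)\big(1\pm\cos(\varphi+\log s)\big)e^{-2st_1},$$
and let $x_0^\pm=x_1^\pm=(f_\pm,\sqrt s\,f_\pm)$. Since $\int_0^\infty W(s)\,ds/s\le4\epsilon_0/\nu^2$,
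$$\|x_1^\pm\|\lesssim\sqrt{\epsilon_0}/\nu . \tag{3.10}$$
Because $S_\pm M_\pm=0$, the recursion in $H_\pm$ is $x_{k+1}^\pm=(1-\theta_k)w_k^\pm+\theta_kS_\pm w_k^\pm$, whatever the values of $\beta_k$. Put
$$n_k^\pm=\|M_\pm w_k^\pm\|^2,\qquad N_k=n_k^++n_k^-,\qquad B_k=\frac{\lambda_+n_k^++\lambda_-n_k^-}{N_k}.$$

**Lemma 3.3.** *If $\nu$ is sufficiently small, then $N_k>0$, each $n_k^\pm$ is a continuous function of $m\in\mathcal M$, and*
$$|B_k-B(t_k)|\lesssim\nu,\qquad\sum_{j\le k}\frac{m_j}{N_j}\le16\,\nu t_k,\qquad\forall k\ge1 .$$
*The implied constant is independent of $\nu$. Neither it nor the threshold for $\nu$ depends on $\epsilon_0$, $t_1$ or $m$.*

*Proof.* The mapping $S_\pm$ multiplies $(1,\sqrt s)$ by $1-s$. Hence $w_k^\pm(s)=\chi_k(s)x_1^\pm(s)$, where
$$\pi_0=\pi_1=1,\qquad\chi_k=\pi_k+\alpha_k(\pi_k-\pi_{k-1}),\qquad\pi_{k+1}=(1-\theta_ks)\chi_k .$$
Therefore
$$n_k^\pm=\int_0^1W(s)\big(1\pm\cos(\varphi+\log s)\big)e^{-2st_1}\chi_k(s)^2\,ds . \tag{3.11}$$
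For fixed $s$, the coefficient of $m_j$ in $W(s)$ tends to $0$ as $j\to\infty$, so $W(s)$ is continuous on $\mathcal M$. As $W\le2\epsilon_0/\nu$, dominated convergence shows that $n_k^\pm$ is continuous.

Apply Lemma 2.1 to $\{\pi_k\}$. We have $E_{k+1}\lesssim\chi_k^2+(\pi_{k+1}-\pi_k)^2$ and $1-(1-s)^2\ge s$. So $(1+cs)E_{k+1}\le E_k$ for a constant $c>0$. Thus $e^{-st_1}|\chi_k(s)|\lesssim e^{-c'st_k}$ for a constant $c'\in(0,1]$. Lemma 2.2, with $L_k=s$ and $\psi_k=e^{-s(t_k-t_1)}$, gives $|\chi_k(s)-e^{-s(t_k-t_1)}|\lesssim s+t_ks^2$. Together these yield
$$\big|e^{-2st_1}\chi_k(s)^2-e^{-2st_k}\big|\lesssim(s+t_ks^2)e^{-c'st_k}.$$
From the definition of $W$,
$$\Big|\frac{W(r/t_k)}{W(1/t_k)}-1\Big|\le e^{\nu|\log r|}-1\le\nu|\log r|\,e^{|\log r|/2}.$$
Substituting $s=r/t_k$ in (3.11) and using $1/t_k\le\nu$, we obtain
$$\frac{t_kn_k^\pm}{W(1/t_k)}=\int_0^\infty\big(1\pm\cos(\varphi+\log r-\log t_k)\big)e^{-2r}dr+O(\nu)=\frac{1\pm\varrho\cos\log t_k}2+O(\nu).$$
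For small $\nu$ this gives $N_k\ge W(1/t_k)/(2t_k)>0$ and $B_k=B(t_k)+O(\nu)$.

Let $T=2^it_1$ with an integer $i\ge0$, and let $I_T=\{j:T\le t_j<2T\}$. For $k\in I_T$ we have $W(1/t_k)\ge(2\nu)^{-1}\sum_{j\in I_T}m_j$, and so $N_k\ge(8\nu T)^{-1}\sum_{j\in I_T}m_j$. Hence $\sum_{k\in I_T}m_k/N_k\le8\nu T$. Summing over the dyadic values $T\le t_k$ proves the last inequality. □

**Theorem 3.2.** *Let $H$ be infinite dimensional and $C=H$. Let parameters satisfying (2.1) and a constant step size $b_k=b>0$ be given, and let $p>1$ and $\varepsilon\in(0,1)$. Then there exist a linear monotone $F$ with $b\|F\|\le\mu$, a linear nonexpansive $S$, and a point $x_0=x_1\ne0$ such that $\Omega=\{0\}$ and Algorithm 3.1 gives $x_k\rightharpoonup0$, while*
$$d_k\ne0\quad\text{and}\quad\|x_k\|\ge(1-\varepsilon)\|x_1\|,\qquad\forall k\ge1 .$$
*In addition, either one of the following can be arranged:*

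(a) *$F$ and $I-S$ belong to $\mathcal A_p$;*

(b) *$F^*=-F$ and $S$ is orthogonal.*

*Proof.* After rescaling $F$, we may assume $b=1$. We may also assume $p\le2$. Take $\iota=1$ for (a) and $\iota=0$ for (b). On $H_0\oplus H_+\oplus H_-$ let
$$F=F_0\oplus F_+\oplus F_-,\qquad S=S_0\oplus S_+\oplus S_-,\qquad x_0=x_1=(\Psi_{t_1,t_1^q},x_1^+,x_1^-).$$
Then $F$ is monotone, $\|F\|\le\omega$ and $\|S\|\le1$. Property (a) holds if $\iota=1$, and $F^*=-F$ if $\iota=0$. Only $x_1^\pm$ depends on $m\in\mathcal M$.

*Step 1: the choice of constants.* Run Algorithm 3.1. Denote the components in $H_0$ by $x_k^0,w_k^0$, and put $n_k^0=\|M_0w_k^0\|^2$. Then $\|d_k\|^2=N_k+n_k^0>0$ and
$$\beta_k=\frac{B_kN_k+\langle F_0w_k^0,M_0w_k^0\rangle}{N_k+n_k^0}. \tag{3.12}$$
Since $B_k\in J$, (3.2) gives $|\beta_k-B_k|\le n_k^0/N_k$. By Lemma 3.3, we can fix $\nu$, independently of $\epsilon_0$, $t_1$ and $m$, so that
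$$n_j^0=m_j\ \text{ for all }j\le k\quad\Longrightarrow\quad\sum_{j\le k}|\beta_j-B(t_j)|\le\rho^2t_k . \tag{3.13}$$
By (3.10) and Lemma 2.1, we can next fix $\epsilon_0\le\varepsilon/8$ so that $\|x_k^+\|+\|x_k^-\|\le\varepsilon/8$ for all $k$, $m$ and $t_1$. Finally, fix $t_1\ge1/\nu$ so large that Lemma 3.2 holds with $\epsilon=\epsilon_0$.

*Step 2: the choice of $m$.* By (3.12), Lemma 3.3 and induction on $k$, each $n_k^0$ is a continuous function of $m$. Hence
$$\Theta(m)_k=\min\Big\{\epsilon_0,\sum_{j\le k}n_j^0\Big\}-\min\Big\{\epsilon_0,\sum_{j<k}n_j^0\Big\}$$
defines a continuous map $\Theta:\mathcal M\to\mathcal M$. By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. Fix $m$ with $\Theta(m)=m$.

We claim that $n_k^0=m_k$ for every $k$. Suppose this holds for all indices less than $k$. Let $\tilde\beta_j=\beta_j$ for $j<k$, and $\tilde\beta_j=B(t_j)$ for $j\ge k$. By (3.13), $\{\tilde\beta_j\}$ satisfies (3.4). The vectors $w_1^0,\dots,w_k^0$ depend only on $\beta_1,\dots,\beta_{k-1}$. So Lemma 3.2, applied to $\{\tilde\beta_j\}$, gives $\sum_{j\le k}n_j^0\le\epsilon_0$. Therefore $m_k=\Theta(m)_k=n_k^0$, and the claim follows by induction.

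By (3.13), the factors $\beta_k$ actually produced by the algorithm satisfy (3.4). Lemma 3.2 now provides unit vectors $\psi_k\rightharpoonup0$ such that
$$\|x_k-\psi_k\|\le\varepsilon/4,\quad\forall k\ge1. \tag{3.14}$$

*Step 3: uniqueness of the solution.* A bounded linear monotone operator has the same kernel as its adjoint (see [5, Chapter 20]). So the ranges of $F$ and $I-S$ lie in $\Omega^\perp$, and $z=P_\Omega x_k$ does not depend on $k$. By (3.14),
$$\|z\|^2=\langle x_k,z\rangle\le\tfrac\varepsilon4\|z\|+\langle\psi_k,z\rangle ,$$
whence $\|z\|\le\varepsilon/4$. Restrict $F$ and $S$ to the invariant subspace $\mathcal H=\Omega^\perp$. The restricted problem has the unique solution $0$, and $\{x_k-z\}$ is an orbit of Algorithm 3.1 with the same $d_k$ and $\beta_k$. Its norms lie in $[1-\varepsilon/2,1+\varepsilon/2]$, which gives the required lower bound.

*Step 4: orthogonality of $S$ in (b).* We use Schäffer's dilation [16], the orthogonal operator $U$ on $\ell^2(\mathbb Z;\mathcal H)$ defined by
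$$(Uf)_0=Sf_0+(I-SS^*)^{1/2}f_{-1},\qquad(Uf)_1=(I-S^*S)^{1/2}f_0-S^*f_{-1},$$
and $(Uf)_j=f_{j-1}$ for all other $j$. Replace $S$ by $U$, and let $F$ act in coordinate $0$ and vanish on the other coordinates. A fixed point of $U$ is supported in coordinate $0$ and is fixed by $S$. So $0$ is still the only solution.

Place the starting point in coordinate $0$. The negative coordinates of the iterates remain zero, and $\beta_k$ depends only on coordinate $0$. By induction, this coordinate follows the previous orbit, so the lower bound persists.

In both cases Lemma 3.1 gives weak convergence to $0$. The space we have constructed is separable, so it can be identified with a closed subspace of $H$. On its orthogonal complement we put $F=0$ and $S=-I$. This preserves all the stated properties. □

Combining Theorem 3.1 with Theorem 3.2(a), we obtain the exact threshold.

**Corollary 3.1.** *Let $H=C$ be infinite dimensional, let (2.1) hold, let $b_k=b>0$, and let $p_1,p_2\ge1$. Algorithm 3.1 converges in norm from every starting point, for every $F\in\mathcal A_{p_1}$ with $b\|F\|\le\mu$ and every linear nonexpansive $S$ with $I-S\in\mathcal A_{p_2}$, if and only if $\min\{p_1,p_2\}=1$.*

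## 4. EXAMPLES

Weak and strong convergence coincide in finite dimensions, so we illustrate the results analytically. In the first two examples we assume (A).

**Example 4.1.** Let $F(x)=Z^*Zx+f$, where $Z$ is bounded and linear and $f\in H$. Operators of this form are used in [18, Example 4.2]. Here $G$ is self-adjoint and positive semidefinite. By Theorem 3.1(i), $x_k\to P_\Omega x_1$ for every affine nonexpansive $S$, even if $Z$ is compact.

**Example 4.2.** Let $S$ be the identity or the projection onto a closed affine subspace. Then $K$ is an orthogonal projection. By Theorem 3.1(ii), $x_k\to P_\Omega x_1$ for every affine monotone $F$. In particular, the failure in Theorem 3.2 cannot occur without the mapping $S$.

**Example 4.3.** Take the problem constructed in Theorem 3.2, with $b=1$, and replace $\gamma\beta_k$ by a constant $t\in(0,2-4\omega)$. This range contains every value of $\gamma\beta_k$ along the orbit constructed there. It also contains $t=1$, for which $v_k=w_k-F(y_k)$ is the extragradient step.

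By (3.3), $R=S(I-tM)$ is linear and nonexpansive, and $Fix(R)=\Omega=\{0\}$. The new iteration is Algorithm 3.1 for the zero operator and the mapping $R$. By Theorem 3.1(i), it converges in norm from every starting point. Thus, on this problem, norm convergence is lost only because the contraction factor is recomputed at each step.
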